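# The Limiting Distribution of the Dictionary in Online Kernel Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online kernel sliced inverse regression stores only the samples that fail an approximate linear dependence test with threshold $\nu$. We ask whether this dictionary inherits the distribution of the data stream, and show that the answer depends on the kernel. For translation-invariant kernels of integer Sobolev order $s>p/2$ on $\mathbb R^p$, the final dictionary becomes uniform on the support as $\nu\to0$, whatever the input density. Its size, multiplied by $\nu^{p/(2s-p)}$, converges to a constant that does not depend on the density. We also describe the transition from the input distribution to the uniform one. For Gaussian and additive Gaussian kernels the opposite happens: up to a vanishing fraction, the dictionary consists of the first $N$ samples, with $N$ explicit. For the additive kernel, $N\sim p\log(p/\nu)/\log\log(p/\nu)$, including the case where $\nu$ is fixed and $p$ grows.

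## 1 Introduction

Kernel methods cannot keep every observation of a long data stream. Engel et al. [4] proposed to keep a sample only when its feature vector has squared distance greater than $\nu$ from the span of those already kept. This test is the approximate linear dependence (ALD) condition, and the retained samples form the dictionary. Cui et al. [3] used it to turn the kernel sliced inverse regression of Wu [15] into an online method (OKSIR), and ran it with an additive Gaussian kernel in up to a thousand dimensions.

Every direction estimated by OKSIR is expanded over the dictionary. The batch method to which it is compared on large data sets uses a random subsample instead. It is natural to ask whether these two bases look alike. Does the dictionary remember how often each region, or each slice of the response, was observed?

Earlier work on the dictionary bounds its size. Engel et al. [4] proved finiteness on compact sets by a packing argument. Sun et al. [13] used Gram determinants to obtain upper bounds in terms of covariance eigenvalues. More is known for other selection rules. Santin and Haasdonk [10] and Wenzel et al. [14] found the convergence rate of greedy selection, which searches the whole domain at every step. For suitable Sobolev kernels, [14] shows that greedy points are evenly spaced up to constant factors, but this does not identify a limiting distribution. Pauwels et al. [7] found the asymptotics of ridge leverage scores. To our knowledge, neither a limiting distribution nor an asymptotically exact size has been obtained for the ALD dictionary.

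In this article we obtain both. For kernels of finite smoothness, we view the dictionary as a random sequential packing. Rényi [9] found the saturation density of such a packing on the line. Penrose [8] proved its existence for hard solids in any dimension, and Schreiber et al. [11] added a central limit theorem. Their arguments use a pairwise exclusion rule of finite range, whereas an ALD decision depends jointly on all stored samples.

This causes two difficulties. First, a distant sample can reverse a decision that is close to the threshold. We combine the exponential decay of splines with an analyticity argument showing that close decisions are rare. Second, the residual might have many local maxima almost exactly at the threshold, which would let samples enter arbitrarily late. We exclude this by applying independent local dilations to the dictionary and counting configurations. Gaussian kernels need a different and shorter argument, based on determinants.

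Section 2 recalls the ALD condition and defines a reference process. Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

## 2 The ALD Dictionary and a Reference Process

### 2.1 Review of the ALD Condition

Let $x_1,x_2,\dots$ be independent with common law $\mu$, whose support $\mathcal X\subset\mathbb R^p$ is compact. Let $k$ be a kernel with feature map $\phi$ and reproducing kernel Hilbert space norm $\|\cdot\|_k$. For a finite set $D$, the residual at $x$ is

$$\epsilon_D(x)=\operatorname{dist}\big(\phi(x),\operatorname{span}\phi(D)\big)^2=\sup\{f(x)^2:\|f\|_k\le1,\ f|_D=0\}.\tag{1}$$

**Definition 1.** Start from $\mathcal D_0=\emptyset$. The sample $x_t$ is *accepted* if $\epsilon_{\mathcal D_{t-1}}(x_t)>\nu$, and $\mathcal D_t$ is the set of samples accepted up to time $t\le\infty$. We write $m_t=\#\mathcal D_t$.

A Gram determinant is a product of successive residuals, and removing points increases residuals. Hence the Gram matrix $G$ of any $m\ge1$ dictionary samples satisfies $\det G>\nu^m$, as observed in [13].

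### 2.2 A Reference Process on the Torus

Fix an integer $s>p/2$ and put $b=2s-p\ge1$. Cubes are parallel to the axes, and $B(x,R)$ is the open cube with centre $x$ and side $2R$. Distances are in the maximum norm unless stated otherwise. A set is *$H$-dense* in a region if it meets every open cube of side $H$ in that region.

Let $\mathcal E_B(f)=\int_B|\nabla^sf|^2$, where $|\nabla^sf|^2=\sum_{i_1,\dots,i_s}(\partial_{i_1}\cdots\partial_{i_s}f)^2$. For $x$ in an open cube $B$, define

$$V^+_{B,D}(x)=\sup\{f(x)^2:f\in H^s(B),\ \mathcal E_B(f)\le1,\ f|_{D\cap B}=0\}.$$

Define $V^-_{B,D}$ in the same way with $H^s_0(B)$ in place of $H^s(B)$. Define $V_D$ in the same way with the torus $\mathbb T_L=\mathbb R^p/L\mathbb Z^p$ in place of $B$. On every cube $B$ of the torus, $V^-_{B,D}\le V_D\le V^+_{B,D}$.

For a large integer $L$, set

$$\lambda=\log L,\qquad\delta=1/\lambda,\qquad\eta=e^{-2\lambda^3},\qquad T_L=\lceil\lambda^{2p+2}\rceil,\qquad n=T_LL^p.$$

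Identify $\mathbb T_L$ with $Q=[0,L)^p$ and divide it into unit cells. Let $Q^\circ$ be the union of the cells at distance at least $L^{7/8}$ from $\partial Q$.

**Definition 2.** Let $u_1,\dots,u_n$ be independent and uniform on $Q$. The *reference process* is $D_i=\{u_j:j\le i,\ V_{D_{j-1}}(u_j)>1\}$. For $0\le\tau\le T_L$, put

$$\kappa_L(\tau)=L^{-p}\,\mathbb E\,\#D_{\lfloor\tau L^p\rfloor}.$$

A cell is *live* if it contains a point where $V_{D_n}\ge1-\delta$. The expected fraction of live cells is $\omega_L$.

**Definition 3.** An *admissible run* on $u_1,\dots,u_n$ consists of functions $W_0,\dots,W_n$ on $Q$ and the sets $D'_i=\{u_j:j\le i,\ W_{j-1}(u_j)>1\}$, such that on every open cube $B\subset Q$,

$$(1-\eta)V^-_{B,D'_i}\le W_i\le(1+\eta)V^+_{B,D'_i}.$$

After rescaling, the part of the ALD dictionary inside a small cube will be an admissible run, whatever happens outside that cube.

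## 3 Limit Laws for the Dictionary

### 3.1 Properties of the Reference Process

The positive constants $c,C$ may change from line to line. In this subsection they depend only on $s$ and $p$. The first lemma is a form of the screening effect of kriging [12].

**Lemma 1.** *If $D$ is $H$-dense in $B=B(x,R)$ and $R\ge CH$, then*

$$V^+_{B,D}(x)\le CH^b,\qquad V^+_{B,D}(x)-V^-_{B,D}(x)\le CH^be^{-cR/H}.$$

The next lemma shows that close decisions are rare. It assumes neither density nor separation of $D$.

**Lemma 2.** *For large $L$ and every $D\subset\mathbb T_L$ with $1\le\#D\le n$, the set $\{|V_D-1|\le e^{-\lambda^3}\}$ has volume at most $e^{-c\lambda^2}$.*

**Lemma 3.** *For large $L$, with probability at least $1-L^{-1/3}$, the points $u_1,\dots,u_n$ have the following property. Every admissible run satisfies $D'_i\cap Q^\circ=D_i\cap Q^\circ$ for all $i\le n$, and $|W_n-V_{D_n}|<e^{-\lambda^3}$ on $Q^\circ$.*

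### 3.2 Kernels of Finite Smoothness

**Assumption 1.** The kernel is $k(x,z)=(2\pi)^{-p}\int e^{i\xi\cdot(x-z)}g(\xi)\,d\xi$, where $g$ is even, positive and continuous, and

$$\|\xi\|_2^{2s}g(\xi)\to\gamma\in(0,\infty)\qquad\text{as }\|\xi\|_2\to\infty.$$

The support $\mathcal X$ has positive volume, and the density $\rho$ of the absolutely continuous part of $\mu$ is positive almost everywhere on $\mathcal X$.

This covers the Matérn kernel of smoothness $s-p/2$. Constants may now also depend on $k$ and $\mathcal X$. The natural length scale is

$$h=(\nu/\gamma)^{1/b}.$$

**Lemma 4.** *Under Assumption 1, for small $\nu$, every stream in $\mathcal X$ and every union $U$ of cells of the grid $h\mathbb Z^p$ satisfy $h^p\,\#(\mathcal D_\infty\cap U)\le C\operatorname{vol}(U)^{1/2}$.*

**Lemma 5.** *There is a bounded, nondecreasing, continuous function $\kappa$, depending only on $s$ and $p$, such that $\sup_{\tau\le T_L}|\kappa_L(\tau)-\kappa(\tau)|\to0$ as $L\to\infty$. It satisfies $\tau-C\tau^2\le\kappa(\tau)\le\tau$. In particular, $0<\kappa(\infty)<\infty$.*

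The last lemma allows us to pass from finite streams to the final dictionary.

**Lemma 6.** *$\omega_L\to0$ as $L\to\infty$.*

**Theorem 1.** *Under Assumption 1, let $\nu\to0$, and let $t=t(\nu)\le\infty$ satisfy $th^p\to\tau\in(0,\infty]$. For every continuous $\psi$,*

$$h^p\sum_{z\in\mathcal D_t}\psi(z)\longrightarrow\int_{\mathcal X}\psi(x)\,\kappa\big(\tau\rho(x)\big)\,dx\qquad\text{in mean}.$$

*In particular, in probability,*

$$\Big(\frac\nu\gamma\Big)^{p/(2s-p)}m_\infty\to\kappa(\infty)\operatorname{vol}(\mathcal X),\qquad\frac1{m_\infty}\sum_{z\in\mathcal D_\infty}\psi(z)\to\frac1{\operatorname{vol}(\mathcal X)}\int_{\mathcal X}\psi .$$

**Remark 1.** The profile $\kappa(\tau\rho)$ is asymptotically proportional to $\rho$ as $\tau\to0$, and it is flat at $\tau=\infty$. Thus the input distribution is forgotten as soon as the stream is much longer than the dictionary. No regularity of $\rho$ or $\partial\mathcal X$ is needed, and most of the mass of $\mu$ may be singular.

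**Remark 2.** The exponent of $\nu$ agrees with the rate for greedy selection [10, 14]. The new conclusions are that the limit exists, that it is free of $\rho$, and that it depends on the kernel only through $s$ and $\gamma$. By comparison, the asymptotics in [7] give a density proportional to $\rho^{p/(2s)}$ for ridge leverage score sampling.

### 3.3 Gaussian and Additive Gaussian Kernels

**Assumption 2.** The width $\sigma$ is fixed. The kernel is either $\exp(-\|x-z\|_2^2/2\sigma^2)$, and then $q=1$, or $\sum_{l=1}^p\exp(-(x^{(l)}-z^{(l)})^2/2\sigma^2)$, and then $q=p$. One of the following holds.

(a) Both $p$ and $\mu$ are fixed, and $\mu$ is absolutely continuous.

(b) The kernel is additive, and $p$ and $\mu$ may vary. The coordinates are independent, with densities bounded by $M$ and supported in $[-M,M]$, for a fixed $M$.

Put $\Lambda=\log(q/\nu)$ and $d=\lfloor\Lambda/\log\Lambda\rfloor$. Let $N=\binom{d+p}{p}$ for the Gaussian kernel and $N=p(d+1)$ for the additive one.

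**Theorem 2.** *Under Assumption 2, as $q/\nu\to\infty$,*

$$N^{-1}\,\#\big(\mathcal D_\infty\,\triangle\,\{x_1,\dots,x_N\}\big)\to0\qquad\text{in probability}.$$

*Hence $m_\infty/N\to1$ in probability. In case (a), the empirical distribution of $\mathcal D_\infty$ converges weakly to $\mu$ in probability.*

**Remark 3.** For these kernels the ALD rule is, to first order, plain random subsampling. For the additive kernel at a fixed threshold, $m_\infty\sim p\log p/\log\log p$ as $p\to\infty$. The final dictionary is therefore larger than the input dimension by an unbounded factor.

We can now answer the question about slices.

**Corollary 1.** *Let the pairs $(x_i,y_i)$ be i.i.d., let $I$ be a slice of the response, and suppose that $\psi(x)=\Pr(y\in I\mid x)$ is continuous. As $\nu\to0$, the fraction of $\mathcal D_\infty$ with response in $I$ converges in probability. The limit is $\operatorname{vol}(\mathcal X)^{-1}\int_{\mathcal X}\psi$ under Assumption 1, and $\Pr(y\in I)$ under Assumption 2(a).*

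Indeed, given the inputs, this fraction has mean $m_\infty^{-1}\sum_{z\in\mathcal D_\infty}\psi(z)$ and variance at most $1/m_\infty$.

## 4 Conclusions

The same ALD rule produces a uniform design for kernels of integer Sobolev order and a random subsample for Gaussian kernels. In both cases we have determined the leading term of the dictionary size, which governs the time and memory used by OKSIR.

The results are asymptotic, and the error terms in our proof of Theorem 2 decay very slowly. We have no closed form for $\kappa(\infty)$. Noninteger $s$ is not covered, because the energy is then nonlocal and the proof of Lemma 1 does not apply.

## Appendix A

### A.1 Preliminaries

We use three standard facts.

**Polynomial approximation.** Let $B$ be a cube of side $w$. By the Bramble–Hilbert lemma and the embedding $H^s\subset C^{0,1/2}$, there is a linear map $\Pi$ from $H^s(B)$ to the polynomials of degree less than $s$ such that $F=f-\Pi f$ satisfies

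$$\sum_{j\le s}w^{2j-2s}\int_B|\nabla^jF|^2+w^{-b}\sup_BF^2+w^{1-b}\sup_{x\ne y}\frac{|F(x)-F(y)|^2}{|x-y|}\le C\,\mathcal E_B(f).\tag{A1}$$

By Markov's inequality for polynomials, there is $K=K(s,p)$ such that $\sup_B|P|\le2\sup_{D\cap B}|P|$ whenever $\deg P<s$ and $D$ is $w/K$-dense in $B$. If $f$ vanishes on such a set, then $\sup|\Pi f|\le2\sup|f-\Pi f|$. In that case (A1) also holds with $F=f$.

**Analyticity** [1]. Suppose that $\Delta^{s+1}F=0$ and $|F|\le A$ on a Euclidean ball of radius $r$. Then $F$ extends holomorphically to the concentric complex ball of radius $cr$, with modulus at most $CA$.

**Cartan's estimate** ([6, Ch. I], applied along a chain of discs). Let $S$ be a compact subset of a domain $\Omega\subset\mathbb C$. Let $F\not\equiv0$ be holomorphic with $\sup_\Omega|F|\le A\max_S|F|$, where $A\ge2$. Then, for $0<\varepsilon<1$,

$$\operatorname{length}\{r\in S\cap\mathbb R:|F(r)|\le\varepsilon\max_S|F|\}\le C\varepsilon^{c/\log A},\tag{A2}$$

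where $c,C$ depend only on $S$ and $\Omega$.

Finally, a rescaled bump function gives a constant $r_1$ such that

$$B(x,r_1)\subset B\setminus D\quad\Longrightarrow\quad V^-_{B,D}(x)\ge4.\tag{A3}$$

A rejected arrival therefore lies within $r_1$ of an earlier accepted one. So if $u_1,\dots,u_i$ are $H$-dense in $\mathbb T_L$, then $D_i$ is $(H+2r_1)$-dense.

### A.2 Proof of Lemma 1

This is the usual energy argument for the decay of splines; compare Hangelbroek et al. [5].

Put $w=KH$. Shrinking $B$ widens the interval $[V^-,V^+]$, so we may assume that $R=Jw$ for an integer $J\ge2$. Apply (A1) on the cubes of side $w$ that tile $B$. It shows that $\mathcal E_B^{1/2}$ is a Hilbert norm on the functions vanishing on $D$, and that $V^+\le CH^b$.

Assume $V^+>0$, and let $f$ be a maximizer of energy one. It is orthogonal to every function vanishing on $D\cup\{x\}$. Let $e_j$ be its energy outside $B(x,jw)$. For $1\le j<J$, choose a smooth $\chi_j$ that equals $0$ on $B(x,jw)$, equals $1$ outside $B(x,(j+\frac12)w)$, and satisfies $|\nabla^l\chi_j|\le Cw^{-l}$ for $l\le s$.

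Orthogonality to $\chi_jf$, the Leibniz rule and (A1) give

$$e_{j+1}=-\int_{B(x,(j+1)w)\setminus B(x,jw)}\nabla^sf\cdot\nabla^s(\chi_jf)\le C(e_j-e_{j+1}).$$

Hence $e_{J-1}\le Ce^{-cJ}$. The function $(1-\chi_{J-1})f$ lies in $H^s_0(B)$, vanishes on $D$, agrees with $f$ at $x$, and has energy at most $1+Ce_{J-1}$. Thus $V^-\ge V^+/(1+Ce^{-cJ})$. ∎

### A.3 Proof of Lemma 2

Fix $z\in D$. Let $\Gamma$ be the mean-zero solution of $(-\Delta)^s\Gamma=\delta_0-L^{-p}$ on $\mathbb T_L$, where $\delta_0$ is the Dirac mass. Its Fourier series gives $|\Gamma|\le CL^b$. With the energy norm, the functions vanishing at $z$ have reproducing kernel

$$k_z(x,y)=\Gamma(x-y)-\Gamma(x-z)-\Gamma(y-z)+\Gamma(0).$$

Let $(f_i)$ be an orthonormal basis of the span of the $k_z(\cdot,y)$, $y\in D$. Then

$$V_D(x)=2\Gamma(0)-2\Gamma(x-z)-\sum_if_i(x)^2.$$

The functions $\Gamma(\cdot-z)$ and $f_i$ are bounded by $L^C$ and annihilated by $\Delta^{s+1}$ off $D$. There are at most $n$ of them. So $V_D$ extends holomorphically to the ball of radius $c\operatorname{dist}(x,D)$ about any $x\notin D$, with modulus at most $L^C$.

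Fix a Euclidean unit vector $v$. The values $0\le r\le r_1\sqrt p$ for which $z$ is a Euclidean nearest point of $D$ to $z+rv$ form an interval $[0,r^*]$. Put $F(r)=V_D(z+rv)-1$. We claim that there are constants $\theta,c_0\in(0,1)$ such that

$$\max_{[\theta a/2,\,\theta a]}|F|\ge c_0\qquad\text{for all }0<a\le r^*.\tag{A4}$$

Take $\Pi$ on the cube $B(z,2\theta a)$. Let $P(r)$ be the squared norm of the functional $f\mapsto(\Pi f)(z+rv)$ on the energy space of functions vanishing on $D$. Then $P$ is a polynomial of degree at most $2s-2$. By (A1),

$$\big|P(r)^{1/2}-V_D(z+rv)^{1/2}\big|\le C\theta^{b/2}\qquad(0\le r\le\theta a).$$

In particular $P(0)\le C\theta^b$. If (A4) fails, then $|P-1|\le c_0+C\theta^{b/2}$ on $[\theta a/2,\theta a]$. The degree is bounded, so $|P(0)-1|\le C(c_0+\theta^{b/2})$. This is a contradiction when $\theta$ and $c_0$ are small, which proves (A4).

Now apply (A2) to $\zeta\mapsto F(a\zeta)$, with $S=[\theta/2,1]$, a fixed small neighbourhood $\Omega$ of $S$, and $A=L^C$. The set of $r\in[a/2,a]$ with $|F(r)|\le e^{-\lambda^3}$ has length at most $Cae^{-c\lambda^2}$. Sum over $a=2^{-j}r^*$, integrate in polar coordinates, and sum over $z\in D$. By (A3), these segments cover $\{V_D<4\}$. The total volume is at most $Cne^{-c\lambda^2}$, which gives the lemma. ∎

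### A.4 Proof of Lemma 3

We trace chains of influence, as is customary for sequential packing [8], but let their range depend on time.

Put $n_0=\lceil L^{p/4}\rceil$. Split the indices in $(n_0,n]$ into $O(\lambda)$ periods $I_j=(2^jn_0,2^{j+1}n_0]\cap[1,n]$, $j\ge0$. Set

$$H_j=L\big(\lambda^2/(2^jn_0)\big)^{1/p}+2r_1,\qquad R_j=\lambda^4H_j,\qquad J=\lceil\lambda^{6p+3}\rceil.$$

Consider the following events.

1. The points $u_1,\dots,u_{n_0}$ are at mutual distance at least $r_1$ on the torus.
2. For each $j$, the first $2^jn_0$ points are $(H_j-2r_1)$-dense.
3. For each $i$, $|V_{D_{i-1}}(u_i)-1|>e^{-\lambda^3}$.
4. No period $I_j$ contains indices $i_1<\dots<i_J$ whose consecutive points are within $R_j$ of each other.

The first event fails with probability at most $CL^{-p/2}$. The second and third fail with probability at most $L^Ce^{-c\lambda^2}$, by a union bound over small cubes and by Lemma 2. The expected number of chains in $I_j$ is at most $ny^{J-1}/J!$, where

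$$y=\#I_j\,(2R_j/L)^p\le C\lambda^{4p}(\lambda^2+T_L)\le C\lambda^{6p+2}.$$

This expectation is smaller than any power of $1/L$. So all four events hold with probability at least $1-L^{-1/3}$. Assume that they do.

Fix an admissible run. Call $u_i$ a *disagreement* if exactly one of the two processes accepts it. By event 1 and (A3), a disagreement with $i\le n_0$ lies within $r_1$ of $\partial Q$.

Let $i\in I_j$, and suppose that $B=B(u_i,R_j)$ lies in $Q$ and contains no earlier disagreement. The two dictionaries then coincide in $B$, and are $H_j$-dense there by event 2. Lemma 1 gives

$$|W_{i-1}(u_i)-V_{D_{i-1}}(u_i)|\le CL^b(e^{-c\lambda^4}+\eta)<e^{-\lambda^3}.$$

By event 3, $u_i$ is not a disagreement.

Thus each disagreement in $I_j$ lies within $R_j$ of $\partial Q$ or of an earlier disagreement. Trace these backwards. By event 4, each period contributes fewer than $J$ steps. All disagreements therefore lie within $C\lambda JR_0\le L^{3/4}\lambda^C$ of $\partial Q$.

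For $x\in Q^\circ$, the cube $B(x,R_0)$ consequently lies in $Q$ and contains no disagreement. One more application of Lemma 1 bounds $|W_n(x)-V_{D_n}(x)|$. ∎

### A.5 Proof of Lemma 4

Let $G$ be the Gram matrix of the $m\ge1$ points of $\mathcal D_\infty\cap U$. Since $\det G>\nu^m$, Minkowski's determinant inequality gives $\log\det(I+G/\nu)\ge m\log2$.

For $j\ge0$, consider the dyadic cubes of side $2^{-j}$ that meet $U\cap\mathcal X$. In each, choose a $2^{-j}/K$-dense set of at most $C$ points. Let $P_j$ be the projection onto the span of the features of all points chosen at levels up to $j$, and put $P_{-1}=0$.

Assumption 1 gives $\mathcal E_{\mathbb R^p}(f)\le C\|f\|_k^2$. By (1) and (A1),

$$\|(I-P_j)\phi(x)\|^2\le C2^{-jb}\qquad(x\in U\cap\mathcal X).$$

Let $J$ be the first level at which the right side is at most $\nu/4$. Then $2^{-J}$ is comparable to $h$.

Write $G=G_0+\dots+G_J+G'$, where $G_j$ is the Gram matrix of the features projected by $P_j-P_{j-1}$. Then $\operatorname{tr}G'\le m\nu/4$ and $\operatorname{tr}G_j\le Cm\nu2^{(J-j)b}$. With $A=h^{-p}\operatorname{vol}(U)^{1/2}$, we also have

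$$\operatorname{rank}G_j\le C\min\{2^{jp},h^{-p}\operatorname{vol}(U)\}\le CA\,2^{-(J-j)p/2}.$$

Choose $\theta\in(0,1)$ with $\theta b<(1-\theta)p/2$. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, and $\log(1+u)\le u^\theta/\theta$. By concavity,

$$m\log2\le\frac m4+\frac1\theta\sum_{j=0}^J(\operatorname{rank}G_j)^{1-\theta}\Big(\frac{\operatorname{tr}G_j}{\nu}\Big)^\theta\le\frac m4+CA^{1-\theta}m^\theta.$$

Hence $m\le CA$. ∎

### A.6 A Block Estimate and Proof of Lemma 5

In the setting of Theorem 1, we may take $\psi$ continuous on $\mathbb R^p$ with $|\psi|\le1$. We first prove that, for each fixed large $L$,

$$\limsup_{\nu\to0}\mathbb E\Big|h^p\sum_{z\in\mathcal D_t}\psi(z)-\int_{\mathcal X}\psi\,\kappa_L(\tau\rho\wedge T_L)\Big|\le CL^{-1/20}+C(\omega_LP_L)^{1/2}.\tag{A5}$$

Here $P_L=\int_{\mathcal X}\Pr(Y_x>n)\,dx$, where $Y_x$ is Poisson with mean $\tau\rho(x)L^p$. If $\tau=\infty$, we put $Y_x=\infty$.

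*Comparison of norms.* Recall that $\|f\|_k^2=(2\pi)^{-p}\int|\hat f|^2/g$. Fix $\varepsilon>0$, and let $B$ have side at most $Lh$. Since $\gamma/g(\xi)\le(1+\varepsilon)\|\xi\|_2^{2s}+C_\varepsilon$, the Poincaré inequality gives

$$\gamma\|f\|_k^2\le\big(1+\varepsilon+C_\varepsilon(Lh)^{2s}\big)\mathcal E_B(f)\qquad(f\in H^s_0(B)).$$

Conversely, split any $f$ with $\|f\|_k<\infty$ at a large fixed frequency. The high part has energy at most $(1+\varepsilon)^2\gamma\|f\|_k^2$. The derivatives of order $s$ of the low part are uniformly bounded by $C_\varepsilon\|f\|_k$. Thus

$$\mathcal E_B(f)\le\big(1+\varepsilon+C_\varepsilon(Lh)^{p/2}\big)^2\gamma\|f\|_k^2.$$

Now rescale and use $\gamma h^b=\nu$. For small $\nu$, every finite $D\subset\mathbb R^p$ and every cube $B\ni x$ of side at most $L$ satisfy

$$(1-\eta)V^-_{B,D}(x)\le\epsilon_{hD}(hx)/\nu\le(1+\eta)V^+_{B,D}(x).$$

Tile $\mathbb R^p$ by translates $Z$ of $hQ$, called blocks, and keep those with $\mu(Z)>0$. By the last display, the first $n$ arrivals in each block produce an admissible run after rescaling. We take $W_n$ from the dictionary just after the $n$th of these arrivals.

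*Coupling.* Generate the stream from an i.i.d. sequence of block labels and, independently for each block, an i.i.d. sequence with law $\mu(\cdot\mid Z)$. Let $t_Z$ count the arrivals in $Z$ by time $t$.

For almost every $x\in\mathcal X$, Lebesgue differentiation gives two facts about the block $Z$ containing $x$. The total variation distance between $\mu(\cdot\mid Z)$ and the uniform law on $Z$ tends to zero. Also, $t_Z$ converges in law to $Y_x$. Moreover, the kept blocks cover almost all of $\mathcal X$, and their volume outside $\mathcal X$ tends to zero.

In each block, couple the first $n$ points maximally with $n$ independent uniform points, and run the reference process $D^Z$ on the latter. These processes are independent of each other and of the counts $(t_Z)$. Call $Z$ *good* if the coupling succeeds and the property in Lemma 3 holds. By bounded convergence, the other blocks have expected total volume at most $CL^{-1/3}+o(1)$.

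*Counting.* Let $\mathcal D^*$ be the union, over good blocks, of the rescaled sets $D^Z_{t_Z\wedge n}\cap Q^\circ$. Let $U$ consist of

- the blocks that are not good,
- the copies of $Q\setminus Q^\circ$ in all blocks,
- the live cells of the blocks with $t_Z>n$.

In a good block, $W_n<1$ on each cell of $Q^\circ$ that is not live. Residuals decrease with time, so no later sample is ever accepted in such a cell. Lemma 3 therefore gives

$$\mathcal D^*\subset\mathcal D_t\subset\mathcal D^*\cup U,\qquad\mathbb E\operatorname{vol}(U)\le CL^{-1/8}+\omega_LP_L+o(1).$$

By Lemma 4 and Jensen's inequality, replacing $\mathcal D_t$ by $\mathcal D^*$ costs no more than the right side of (A5).

Let $x_Z$ be the centre of $Z$. Each reference process has $n$ arrivals, of which an expected fraction $O(L^{-1/8})$ falls outside $Q^\circ$. Hence $h^p\sum_{z\in\mathcal D^*}\psi(z)$ differs in mean by at most $CT_LL^{-1/8}+o(1)$ from

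$$\sum_Z\operatorname{vol}(Z)\,\psi(x_Z)\,L^{-p}\,\#D^Z_{t_Z\wedge n}.$$

Given $(t_Z)$, the summands are independent and the variance of the sum tends to zero. We may thus replace $L^{-p}\#D^Z_{t_Z\wedge n}$ by $\kappa_L(L^{-p}t_Z\wedge T_L)$. Finally,

$$|\kappa_L(a)-\kappa_L(a')|\le|a-a'|+L^{-p},\tag{A6}$$

and $\mathbb E|(L^{-p}Y_x\wedge T_L)-(\tau\rho(x)\wedge T_L)|\le(T_L/L^p)^{1/2}$. The latter bound follows from the Poisson variance when $\tau\rho(x)\le T_L$, and from monotonicity otherwise. Bounded convergence proves (A5).

*Proof of Lemma 5.* Fix one kernel of order $s$, and take $\mu$ uniform on $[0,1]^p$ and $\psi=1$. For $0<\tau\le T_L-L^{-1/4}$, Chebyshev's inequality gives $P_L\le T_LL^{-1/2}$. By (A5), every limit point of $h^p\,\mathbb E\,m_{\lfloor\tau h^{-p}\rfloor}$ lies within $CL^{-1/20}$ of $\kappa_L(\tau)$.

This holds for every large $L$. So there is a single limit $\kappa(\tau)$, and $|\kappa_L(\tau)-\kappa(\tau)|\le CL^{-1/20}$ in the stated range. By (A6), $\kappa$ is Lipschitz and the estimate extends to all $\tau\le T_L$.

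Monotonicity and the bound $\kappa(\tau)\le\tau$ are clear, and Lemma 4 gives boundedness. By (A3), $u_i$ is rejected with probability at most $Ci/L^p$. Hence $\kappa(\tau)\ge\tau-C\tau^2$. ∎

### A.7 Proofs of Lemma 6 and Theorem 1

*Local dilations.* Let $R$ be a large constant, chosen below in terms of $s$ and $p$. Fix $\ell$ cells whose centres $y_1,\dots,y_\ell$ are at mutual distance at least $10R$. Let $\mathcal A\subset(\mathbb T_L)^m$ be the set of $m$-tuples $X$ such that $V_X\le1+\delta$ everywhere and $V_X\ge1-\delta$ somewhere in each chosen cell. We claim that $m$ independent uniform points satisfy

$$\Pr(X\in\mathcal A)\le e^{Cm}(36\delta)^\ell.\tag{A7}$$

Choose a smooth $\chi$ supported in $(-4,4)^p$ and equal to one on $[-3,3]^p$. For $a\in\mathbb R^\ell$, let $\Psi_a$ be the time-one flow of the vector field

$$\sum_ja_j\,\chi\big((x-y_j)/R\big)\,(x-y_j).$$

The supports are disjoint, so $\Psi_{a+a'}=\Psi_a\circ\Psi_{a'}$. Suppose that $\alpha=\max_j|a_j|\le1/4$. On $B(y_j,2R)$, the map $\Psi_a$ is the dilation by $e^{a_j}$ about $y_j$. The derivatives of $\Psi_a^{\pm1}-\mathrm{id}$ of orders $1,\dots,s$ are bounded by $C\alpha$, uniformly in $R\ge1$ and $\ell$.

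We show that if $X$ and $\Psi_aX$ both lie in $\mathcal A$, then $\alpha\le8\delta$. Exchanging the two tuples if necessary, assume that $a_j=\alpha$ for some $j$. Pick $x$ in the $j$th cell with $V_X(x)\ge1-\delta$, and let $f$ be the maximizer for $V_X(x)$, of energy one.

By (A3), $X$ is $2r_1$-dense. With $B=B(x,R)$, Lemma 1 gives

$$V_X(x)=f(x)^2\le V^+_{B,X}(x)\,\mathcal E_B(f)\le\big(V_X(x)+Ce^{-cR}\big)\mathcal E_B(f).$$

So the energy of $f$ outside $B$ is at most $Ce^{-cR}$. Cover the complement of $B(y_j,2R)$ by cubes of side $2Kr_1$ that miss $B$ and have bounded overlap. By (A1), the squared $H^s$ norm of $f$ on this complement is also at most $Ce^{-cR}$.

Composition with $\Psi_a^{-1}$ multiplies the energy coming from $B(y_j,2R)$ by $e^{-b\alpha}$. By the chain rule, it changes the remaining energy by at most $C\alpha e^{-cR}$. For large $R$, therefore,

$$\mathcal E_{\mathbb T_L}(f\circ\Psi_a^{-1})\le1-\tfrac12(1-e^{-b\alpha})+C\alpha e^{-cR}\le1-\alpha/4.$$

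The function $f\circ\Psi_a^{-1}$ vanishes on $\Psi_aX$. Hence

$$1+\delta\ge V_{\Psi_aX}(\Psi_ax)\ge\frac{1-\delta}{1-\alpha/4},$$

which gives $\alpha\le8\delta$.

It follows that the sets $\Psi_a\mathcal A$, for $a\in(9\delta\mathbb Z\cap[0,\frac14])^\ell$, are pairwise disjoint. There are at least $(36\delta)^{-\ell}$ of them. The Jacobian of $\Psi_a$ is bounded below, so each has probability at least $e^{-Cm}\Pr(X\in\mathcal A)$. This proves (A7).

*An upper bound for the residual.* For any fixed $c>0$, the $n$ arrivals are $c\delta^2$-dense with probability tending to one, because $T_L\delta^{2p}\ge\lambda^2$. Then $D_n$ is $(2r_1+1)$-dense, and (A1) gives

$$|V_{D_n}(x)^{1/2}-V_{D_n}(y)^{1/2}|\le C|x-y|^{1/2}\qquad(|x-y|\le1).$$

Also, $V_{D_n}\le1$ at every arrival. Taking $c$ small, we get $V_{D_n}\le1+\delta$ everywhere, with probability tending to one.

*Counting dictionaries.* Fix $\beta\in(0,1)$. If at least $\beta L^p$ cells are live, then $\ell=\lceil\beta'L^p\rceil$ of them have centres at mutual distance at least $10R$, where $\beta'=\beta/(21R)^p$. Put $\varepsilon=\beta'/(4p+4)$, and choose an integer $T$ with $\kappa(\infty)-\kappa(T)<\beta\varepsilon$.

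By Lemma 5 and Markov's inequality, with probability at least $1-\beta-o(1)$, at most $\varepsilon L^p$ arrivals are accepted after step $TL^p$. On this event, the set of accepted indices has size at most $(T+1)L^p$. It belongs to a deterministic family of at most

$$2^{TL^p}(eT_L/\varepsilon)^{\varepsilon L^p}$$

such sets.

For each fixed index set, the corresponding arrivals are independent and uniform. Apply (A7), and sum over this family and over the at most $2^{L^p}$ choices of cells. The sum is at most

$$\exp\Big\{L^p\big[C'+\big((2p+2)\varepsilon-\beta'\big)\log\lambda\big]\Big\}=\exp\Big\{L^p\big[C'-\tfrac12\beta'\log\lambda\big]\Big\},$$

where $C'$ does not depend on $L$. This tends to zero. So the probability of having at least $\beta L^p$ live cells is at most $\beta+o(1)$, and $\limsup\omega_L\le2\beta$. Since $\beta$ is arbitrary, Lemma 6 follows. ∎

*Proof of Theorem 1.* Let $L\to\infty$ in (A5). The right side tends to zero by Lemma 6, since $P_L\le\operatorname{vol}(\mathcal X)$. By Lemma 5 and bounded convergence, the integral tends to $\int_{\mathcal X}\psi\,\kappa(\tau\rho)$. ∎

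### A.8 Proof of Theorem 2

We bound one determinant from above and from below. Rescale so that $\sigma=1$. The Gaussian kernel has the feature coordinates $x^\alpha e^{-\|x\|_2^2/2}/\sqrt{\alpha!}$, of degree $|\alpha|$. The additive kernel has one univariate family of this form for each coordinate.

List the features by increasing degree, and let $d_i$ be the degree of the $i$th. Then $q=o(N)$, $N\le qd^C$ and $\Lambda\sim d\log d$. Uniformly for $i\le3N$,

$$d_i/d=(i/N)^{q/p}+o(1),\qquad\log d_i!=\Lambda\big((i/N)^{q/p}+o(1)\big).\tag{A8}$$

The exponent $q/p$ is fixed. The function $\Phi(v)=\int_0^v(1-u^{q/p})\,du$ has its unique maximum at $v=1$.

*Upper bound.* Let $G$ be the Gram matrix of any $m\le2N$ points of $\mathcal X$, with eigenvalues $\ell_1\ge\dots\ge\ell_m$. Since $\operatorname{tr}G=mq$, the geometric mean of the first $q\wedge m$ eigenvalues is at most $\max(m,q)\le qd^C$.

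At each point of $\mathcal X$, the squares of the features of degree at least $j$ sum to at most $qC^j/j!$. For $i>q$, take $j=d_{i-q}$. Fewer than $i-q$ features have degree below $j$, so

$$q\ell_i\le\sum_{l\ge i-q}\ell_l\le mqC^j/j!.$$

Together with (A8), these bounds give

$$\log\det(G/\nu)\le N\Lambda\big(\Phi(m/N)+o(1)\big).\tag{A9}$$

*Small values are unlikely.* Let $f$ be a linear combination of the features of degrees $1,\dots,2d$, written without the factors $1/\sqrt{\alpha!}$. Suppose that its coefficient vector has Euclidean norm one. With $\vartheta=(\log d)^{-1/2}$, we claim that

$$\sup_f\mu\big(|f|\le\vartheta^{2d}\big)\to0.\tag{A10}$$

In case (a), absolute continuity lets us replace $\mu$ by the uniform law on a centred cube containing $\mathcal X$ and $[-1,1]^p$.

For the Gaussian kernel, $f=Pe^{-\|x\|_2^2/2}$. Expansion in Chebyshev polynomials shows that $\sup|P|\ge C^{-d}$ on the cube. The Remez inequality of Brudnyi and Ganzburg [2] bounds this supremum by $(4p/v)^{2d}\sup_E|P|$, for every subset $E$ of relative volume $v$. Taking $E=\{|f|\le\vartheta^{2d}\}$ gives $v\le C\vartheta$.

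For the additive kernel, we may now assume (b). Write $f=\sum_lf_l(x^{(l)})$, where $f_l(u)=a_lP_l(u)e^{-u^2/2}$. Here $a_l\ge0$, $\sum_la_l^2=1$, $P_l(0)=0$, and $P_l$ has coefficient norm one.

For real $y$, consider $F(\zeta)=P_l(\zeta)-ye^{\zeta^2/2}$. Its maximum modulus on the unit disc is at least $\max(|y|,1-2|y|)\ge(1+|y|)/4$. On any fixed disc it is at most $C^d(1+|y|)$. Hence (A2) gives, for $a_l>0$ and $0<\varepsilon<1$,

$$\sup_y\Pr\big(|f_l-y|\le\varepsilon^da_l\big)\le C\varepsilon^c.\tag{A11}$$

If some $a_l\ge\vartheta^d$, condition on the other coordinates and use (A11) with $\varepsilon=\vartheta$. Otherwise every summand is bounded by $(C\vartheta)^d$. In that case (A11), with a small fixed $\varepsilon$, gives $\operatorname{Var}f_l\ge c^da_l^2$, and so $\operatorname{Var}f\ge c^d$. The Berry–Esseen theorem then bounds the probability in (A10) by $(C\vartheta)^d$. This proves (A10).

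*Lower bound.* Fix $i\le N$ and condition on $x_1,\dots,x_{i-1}$. Among the first $i+2q$ features, exactly $i+q$ have positive degree. So there are $q$ combinations $F_1,\dots,F_q$ of these that vanish on $\mathcal D_{i-1}$ and have orthonormal coefficient vectors, in the normalization of (A10).

Their degree is at most $j=d_{i+2q}\le2d$. Any combination of them with unit coefficient norm has squared $k$-norm at most $j!$. By (1),

$$\epsilon_{\mathcal D_{i-1}}(x_i)\ge\frac1{j!}\sum_{l=1}^qF_l(x_i)^2.$$

By (A10) and Markov's inequality, with probability $1-o(1)$, at least half of the numbers $|F_l(x_i)|$ exceed $\vartheta^{2d}$. Since $\vartheta^{4d}=e^{-o(\Lambda)}$, (A8) then gives

$$\log\big(\epsilon_{\mathcal D_{i-1}}(x_i)/\nu\big)\ge\Lambda\big(1-(i/N)^{q/p}-o(1)\big).\tag{A12}$$

The error terms are uniform in $i$. By Markov's inequality again, with probability tending to one, (A12) holds for all but $o(N)$ of the indices $i\le N$. On this event, all but $o(N)$ of the first $N$ samples are accepted.

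Let $G$ be the Gram matrix of the first $m=\min(m_\infty,2N)$ accepted samples. These include $\mathcal D_N$. The quantity $\log\det(G/\nu)$ is the sum of $\log(\epsilon_{\mathcal D_{i-1}}(x_i)/\nu)$ over them, and every term is positive. So (A12) yields

$$\log\det(G/\nu)\ge N\Lambda\big(\Phi(1)-o(1)\big).$$

Comparison with (A9) gives $\Phi(m/N)\ge\Phi(1)-o(1)$, which forces $m/N\to1$. Thus $m_\infty=(1+o(1))N$, and only $o(N)$ samples are accepted after time $N$. ∎
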